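# The optimal error exponent of differentially private resilient consensus over directed networks with few faulty agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ agents on a directed graph must agree on a value between the smallest and the largest initial state of its non-faulty members. Up to $f$ agents are Byzantine, and the entire traffic must be $\varepsilon$-differentially private with respect to changes of size $\delta$ in one initial state. We ask how close to that interval the agreed value can be. Let $\sigma$ be the size of the smallest nonempty set of agents with at most $2f$ in-neighbors. For fixed $\varepsilon$ and fixed failure probability below $1/2$, we prove that the optimal error is $\delta\exp(-(C(\varepsilon)+o(1))\sigma)$, where
$$C(\varepsilon)=\Big(1-\frac{\varepsilon}{e^{\varepsilon}-1}\Big)\Big(\frac{\varepsilon}{1-e^{-\varepsilon}}-1\Big).$$
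This holds on all digraphs that admit deterministic Byzantine consensus, provided that $(f+1)\ln n=o(\sqrt\sigma)$. Agents are synchronous, know the graph and share no secret keys. The lower bound needs no assumption on the graph or on the number of rounds. In contrast, algorithms whose privacy level is proportional to $\delta$, such as DP-MSR, have error $\Omega(\delta/(\varepsilon\sqrt\sigma))$. Algorithms in which each agent uses its state only once have a strictly smaller exponent.

## 1 Introduction

Agents that coordinate over a network may need protection both from members who lie and from observers who listen. Fiore and Russo (2019) combined the two requirements for consensus over directed graphs. Their DP-MSR algorithm adds decaying Laplace noise to each message and discards extreme received values. Its stated accuracy radius grows as $\sqrt{n-f}$. This leaves open what accuracy is possible at all, and which feature of the graph determines it. We answer both questions, with the exact exponent, when the faulty agents are few. We first review the related work.

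**Differential Privacy.** Huang et al. (2012) and Nozari et al. (2017) studied consensus under differential privacy (Dwork et al., 2006) without faults. Their errors are of order $\delta/(\varepsilon\sqrt n)$, and one-shot perturbation is optimal in the linear family of Nozari et al.

Finding a value between the smallest and the largest input is known as the interior point problem (Bun et al., 2015). With a reliable aggregator and no faults, Aamand et al. (2025) find an approximate median among $B$ values from $O(\varepsilon^{-2}\log B)$ locally private users, which already gives exponential precision. Their lower bound matches up to a constant factor, for users who speak once.

Wang et al. (2016) computed the largest mutual information carried by one private message. Joseph et al. (2019) showed that users who speak repeatedly can do more, because their privacy losses need not add up. Duchi and Rogers (2019) gave information bounds for such protocols with independent inputs.

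**Resilient Consensus.** MSR algorithms rely on graph robustness (LeBlanc et al., 2013). Tseng and Vaidya (2012) characterized the digraphs on which some deterministic algorithm achieves Byzantine consensus, and Sakavalas et al. (2020) recast their condition as *3-reach*. On these graphs, reliable communication between two given agents may be impossible. Liu et al. (2024) extended noise injection to resilient vector consensus, and Allouah et al. (2023) studied the joint cost of privacy and faults in learning with a server.

### 1.1 Contributions of the paper

The main result is Theorem 1. To our knowledge, it is the first characterization of the optimal error of private resilient consensus in terms of the directed topology. Specifically:

**(i)** We give an algorithm with error $\delta e^{-(C(\varepsilon)-o(1))\sigma}$ on 3-reach digraphs with $(f+1)\ln n=o(\sqrt\sigma)$. Initial states are arbitrary real numbers. Faulty agents need not follow any communication policy, a case whose privacy analysis Fiore and Russo left open.

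**(ii)** We prove that no algorithm has a larger exponent, on any digraph. The proof bounds the information that agents holding a common value can reveal under unrestricted interaction.

**(iii)** We show that $C(\varepsilon)$ exceeds the single-message bound of Wang et al., by a factor tending to $2$ as $\varepsilon\to0$. The gain comes from many weak reports whose total privacy cost is the *range* of a random walk.

The result concerns fundamental limits. The algorithm uses long messages, and we make no claim of practical efficiency.

## 2 Mathematical Preliminaries

For $x>0$ let $\varphi(x)=x-1-\ln x$. This function vanishes at $1$, decreases on $(0,1]$ and increases on $[1,\infty)$. The constant in the abstract satisfies
$$\frac1{C(\varepsilon)}=\frac1{\varphi(e^{\varepsilon})}+\frac1{\varphi(e^{-\varepsilon})}.\tag{1}$$
In particular $C(\varepsilon)\le\varepsilon^2/2$, and $C(\varepsilon)\sim\varepsilon^2/4$ as $\varepsilon\to0$.

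### 2.1 Probability theory

Fix an integer $m\ge2$, and put $h=\varepsilon/m$ and $\kappa=h\tanh(h/2)$. Let $W_0=0,W_1,\dots$ be a random walk whose steps equal $+1$ with probability $e^h/(1+e^h)$ and $-1$ otherwise. Let $T$ be the first time $k$ at which the range $\max_{j\le k}W_j-\min_{j\le k}W_j$ equals $m-1$, and put $\pi_k=\mathbb P\{T\ge k\}$. Tanré and Vallois (2006) study the Brownian analogue of $T$. We need only the following estimate.

**Lemma 1.** *For every integer $K\ge1$,*
$$\kappa\sum_{k=1}^K\pi_k\ \ge\ \Big(1-\frac{\varepsilon}{\kappa K}\Big)\,C(\varepsilon-h).$$

*Proof.* A step $\xi$ satisfies $\mathbb E[h\xi]=\kappa$ and $\mathbb E[e^{-h\xi}]=1$. Hence $\mathbb E\,\varphi(\rho e^{-h\xi})=\varphi(\rho)+\kappa$ for every $\rho>0$. Define
$$\rho_k^+=e^{h(\max_{j\le k}W_j-W_k)},\qquad \rho_k^-=e^{h(\min_{j\le k}W_j-W_k)}.$$
A step either multiplies $\rho_k^\pm$ by $e^{-h\xi}$ or leaves it at $1$, where $\varphi$ is smallest. With $\tau=\min(T,K)$, it follows that $\mathbb E\,\varphi(\rho_\tau^\pm)\le\kappa\,\mathbb E\tau$.

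At time $T$, either $\rho^+_T=e^{\varepsilon-h}$ or $\rho^-_T=e^{-(\varepsilon-h)}$. Markov's inequality and (1) give
$$\mathbb P\{T\le K\}\le\kappa\,\mathbb E\tau/C(\varepsilon-h).$$
By Wald's identity, $\kappa\,\mathbb E\tau=h\,\mathbb EW_\tau\le\varepsilon$, so $\mathbb P\{T>K\}\le\varepsilon/(\kappa K)$. Finally, $\mathbb E\tau=\sum_{k\le K}\pi_k$. ∎

### 2.2 Directed graphs and feasibility

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ nodes. Let $\mathcal H$ be the family of subsets of $\mathcal V$ of size at most $f$, so that $|\mathcal H|\le(n+1)^f$. For $S\subseteq\mathcal V$, let $\partial S$ be the set of nodes outside $S$ with an edge into $S$. Define
$$\sigma=\min\{|S|:\ S\neq\emptyset,\ |\partial S|\le2f\}.\tag{2}$$

**Definition 1.** The digraph is *$f$-feasible* if $n>2f$ and the following holds for all $H,H',H''\in\mathcal H$, $u\notin H\cup H'$ and $v\notin H\cup H''$. Some node has both a path to $u$ avoiding $H\cup H'$ and a path to $v$ avoiding $H\cup H''$.

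This is the 3-reach condition, which is necessary and sufficient for deterministic synchronous Byzantine consensus (Tseng and Vaidya, 2012; Sakavalas et al., 2020). Every $(2f+1)$-robust digraph satisfies it. Indeed, the nodes that reach $u$ and those that reach $v$ form two sets with at most $2f$ in-neighbors each, and robustness forbids such sets to be disjoint.

A *source component* is a strongly connected component with no incoming edge.

**Lemma 2.** *Let $\mathcal G$ be $f$-feasible. For $H,H'\in\mathcal H$, the graph $\mathcal G-(H\cup H')$ has a unique source component $S_{H,H'}$. Moreover:*

1. *$|S_{H,H'}|\ge\sigma$;*
2. *$S_{H,H'}\cap S_{H,H''}\ne\emptyset$ for all $H''\in\mathcal H$;*
3. *each $i\in S_{H,H'}$ has a path to each $u\notin H$ that avoids $H$, and that also avoids $H'$ if $u\notin H'$.*

*Proof.* The nodes that reach a node of a source component are exactly the nodes of that component. By Definition 1, every source component of $\mathcal G-(H\cup H')$ therefore meets every source component of $\mathcal G-(H\cup H'')$. This gives statement 2 and, with $H''=H'$, uniqueness. Statement 1 follows from $\partial S_{H,H'}\subseteq H\cup H'$.

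A unique source component reaches every node of its graph, which proves statement 3 for $u\notin H'$. If $u\in H'\setminus H$, go from $i$ inside $S_{H,H'}$ to a node of $S_{H,\emptyset}$, and from there to $u$. ∎

## 3 Problem Formulation

Agent $i$ has an initial state $\theta_i\in\mathbb R$ and knows $\mathcal G$ and $f$. In each synchronous round, it sends one message to its out-neighbors. The message is drawn from a distribution that depends on $\theta_i$ and on the messages that $i$ has previously sent and received. Agents use independent random sources, and memory of past random draws is covered by conditioning.

Messages take values in arbitrary standard Borel spaces, and an algorithm may run forever. The *decision* of an agent is a measurable function of the messages it sends and receives. For DP-MSR, it is the limit of the transmitted values.

### 3.1 Adversary model and resilient consensus

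An adversary controls an unknown set $F\in\mathcal H$ of faulty agents. These may send arbitrary and different messages to different out-neighbors. The adversary may be omniscient, knowing all initial states and all random draws. We call it *observing* if it uses only the past messages in the network and its own randomness.

Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme initial states of the non-faulty agents.

**Definition 2.** An algorithm is *$(p,r)$-valid* if the following holds for all initial states, all $F\in\mathcal H$ and all adversaries. With probability at least $1-p$, the non-faulty agents make a common decision in $[\theta_{\min}-r,\ \theta_{\max}+r]$.

**Remark 1.** Fiore and Russo ask that the expected decision lie in $[\theta_{\min},\theta_{\max}]$, and that the decision lie within $r$ of its expectation with probability $1-p$. Together these requirements imply Definition 2, so our lower bound covers them.

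We do not impose validity in expectation, which can fail for the DP-MSR iteration itself. Take five fully connected agents, $f=1$ and all states zero. If the faulty agent sends a positive constant, the expected states are positive after one step.

### 3.2 Differential privacy

The *transcript* is the record of all messages in the network.

**Definition 3.** An algorithm is *$\varepsilon$-differentially private with adjacency bound $\delta$* if the following holds for every $F\in\mathcal H$ and every observing adversary. Changing one non-faulty initial state by at most $\delta$ changes the probability of any measurable set of transcripts by a factor of at most $e^\varepsilon$.

The restriction to observing adversaries is needed, since an omniscient one could simply transmit the states.

### 3.3 Problem statement and main result

Let $r^*$ be the infimum of all $r$ for which some algorithm on $\mathcal G$ is both $(p,r)$-valid and $\varepsilon$-differentially private with adjacency bound $\delta$. Our goal is to determine $r^*$.

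**Theorem 1.** *Fix $\varepsilon,\delta>0$ and $p\in(0,1/2)$.*

*(i) For every $\alpha>0$ there is $c=c(\varepsilon,p,\alpha)>0$ such that every $f$-feasible digraph with $(f+1)\ln n\le c\sqrt\sigma$ satisfies*
$$\ln(\delta/r^*)\ge(C(\varepsilon)-\alpha)\,\sigma .$$

*(ii) For every digraph and every $f$,*
$$\ln(\delta/r^*)\le C(\varepsilon)\,\sigma+(e^\varepsilon-1)\sqrt{\frac{2\sigma}{1-2p}}+\ln\frac{12}{1-2p}.\tag{3}$$

*Hence $\ln(\delta/r^*)=(C(\varepsilon)+o(1))\sigma$ along every sequence of $f$-feasible digraphs with $(f+1)\ln n=o(\sqrt\sigma)$.*

Part (i) follows from Propositions 1–3, and part (ii) from Proposition 4.

## 4 The DP-IR algorithm

The Differentially Private Interval Refinement (DP-IR) algorithm builds nested intervals that meet $[\theta_{\min},\theta_{\max}]$. Most agents send weak reports, from which the next interval is predicted. A small reserve answers threshold tests, which choose among the predictions. If all predictions fail, the states must be spread out, and an endpoint of the current interval is a valid decision.

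Until Section 5.4, the digraph is $f$-feasible.

### 4.1 Communication routines

**Gather.** Each agent holds a report. For all $H,H'\in\mathcal H$, the report of each $i\in S_{H,H'}$ is relayed to each $u\notin H$ along a fixed path from Lemma 2. Missing or malformed reports are replaced by a default. Agent $u$ thus obtains an *$(H,H')$-copy* of the reports of $S_{H,H'}$.

**Agree.** Each agent $u$ holds a real number $v_u$. For each $H\in\mathcal H$, in a fixed order, the agents gather their current values. An agent $u\notin H$ then forms, for every $H'$, the convex hull of the values in its $(H,H')$-copy. If these intervals have a common point, it replaces $v_u$ by the smallest such point. In all other cases $v_u$ is kept. The loop over candidate fault sets follows Tseng and Vaidya (2012).

**Vote$(\Gamma)$.** Here $\Gamma$ is a real function of a set of agents and their reports. The reports are gathered, and agent $u$ computes
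$$v_u=\max_{H\in\mathcal H:\ u\notin H}\ \min_{H'\in\mathcal H}\ \Gamma\big(\text{its }(H,H')\text{-copy}\big).\tag{4}$$
The agents then run Agree on these values.

### 4.2 Cells and reports

Fix $\gamma\in(0,1/8)$. Take $m=\lceil\sigma^{1/4}\rceil$, with $h,\kappa,\pi_k$ as in Section 2.1. We assume that $\sigma$ is large enough that $m\ge2$ and $h\le1$. Set
$$K=\Big\lceil\frac{\varepsilon}{\kappa\sqrt\gamma}\Big\rceil,\qquad M_k=\big\lceil e^{\kappa\sigma(\pi_k-8\gamma)}\big\rceil,\qquad J=1+3K+\big\lceil\log_2(|\mathcal H|^2M_1)\big\rceil .$$
Note that $M_k\le M_1$.

The *cells* of level $0$ are the intervals $[a\delta,(a+1)\delta)$ with $a\in\mathbb Z$. For $1\le k\le K$, each cell of level $k-1$ is divided into $M_k$ equal half-open *children* of level $k$. The algorithm selects cells $I_0\supseteq I_1\supseteq\cdots$, one per level.

Each agent draws one of the following roles, independently of its state, and announces it.

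**Locator** (probability $\gamma/2$). The agent reports $\lfloor\theta_i/\delta\rfloor+\nu_i$, where $\mathbb P\{\nu_i=z\}=\tanh(\varepsilon/2)e^{-\varepsilon|z|}$ for $z\in\mathbb Z$. This is the geometric mechanism of Ghosh et al. (2012).

**Tester number $j$** (probability $\gamma/(2J)$ for each $1\le j\le J$). The agent reports only in the $j$-th call of a routine **Test$(t)$**, where $t\in\mathbb R$. Its report $b_i$ is the bit $\mathbf 1\{\theta_i<t\}$, flipped with probability $1/(1+e^\varepsilon)$ (Warner, 1965). The routine runs Vote with
$$\Gamma(S)=\frac{2J}{\gamma|S|}\sum_{\text{testers }i\in S\text{ numbered }j}\frac{b_i-1/(1+e^\varepsilon)}{\tanh(\varepsilon/2)}.\tag{5}$$
It returns *left* if the result is at least $\gamma/2$, and *right* otherwise.

**Walker** (probability $1-\gamma$). The agent keeps a counter with $W_{i,0}=0$. It is *active* at level $k$ if $W_{i,0},\dots,W_{i,k-1}$ have range at most $m-2$. An active walker reports independent signs $\xi_i(I)\in\{\pm1\}$, one for each child $I$ of $I_{k-1}$, with
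$$\mathbb P\{\xi_i(I)=+1\}=\begin{cases}e^h/(1+e^h),&\theta_i\in I,\\ 1/(1+e^h),&\theta_i\notin I.\end{cases}\tag{6}$$
A single such report is the randomizer of Erlingsson et al. (2014). Once $I_k$ is selected, an active walker sets $W_{i,k}=W_{i,k-1}+\xi_i(I_k)$. An inactive walker keeps its counter and reports nothing. The *score* of a child $I$ on a set $S$ is
$$Z_S(I)=h\sum_{\text{active walkers }i\in S}\xi_i(I).$$

### 4.3 The algorithm

We use the following result of Gilbert and Moore (1959). Given positive weights $\omega(I)$ with sum $1$ on consecutive intervals, there is a binary search tree that queries their boundaries and reaches each $I$ within $\log_2(1/\omega(I))+2$ queries. All agents construct this tree by the same rule.

> **Algorithm 1 (DP-IR)**
>
> **Initialization.** Draw a role. Set $\mathcal P_0\gets\mathcal H\times\mathcal H$.
>
> **Locate phase.** Locators report. Run Vote with the median of the locator reports ($0$ if there are none), and round the result down to an integer $a$. Set $I_0\gets[a\delta,(a+1)\delta)$. If Test$(a\delta)$ returns *left*, decide $a\delta$ and stop.
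>
> **For** $k=1,\dots,K$:
>
> 1. **Transmit phase.** Active walkers report, and the reports are gathered.
> 2. **Predict phase.** For each $(H,H')\in\mathcal P_{k-1}$, every agent $u\notin H$ takes the index of the first child with the highest score in its $(H,H')$-copy. Agents in $H$ take index $1$. Run Agree and round down. The resulting child is the *prediction* of $(H,H')$.
> 3. **Search phase.** Give each child $I$ the weight
> $$\omega(I)=\frac1{2M_k}+\frac{\#\{\text{pairs in }\mathcal P_{k-1}\text{ predicting }I\}}{2|\mathcal P_{k-1}|}.$$
> Descend the Gilbert–Moore tree, moving at each boundary $t$ in the direction returned by Test$(t)$. Let $I_k$ be the child reached.
> 4. **Update phase.** Let $\mathcal P_k$ consist of the pairs in $\mathcal P_{k-1}$ that predicted $I_k$. Walkers update their counters. If $\mathcal P_k=\emptyset$ or $k=K$, decide the right endpoint of $I_k$ and stop.

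## 5 Properties of the DP-IR algorithm

We call the sets $S_{F,H}$, $H\in\mathcal H$, *clean*. Each has at least $\sigma$ members, all non-faulty.

### 5.1 Correctness

**Lemma 3.** *In Agree, all non-faulty agents obtain the same value, which lies in the convex hull of their inputs. In Vote$(\Gamma)$, they obtain the same value, which lies between the smallest and the largest value of $\Gamma$ on the true reports of clean sets.*

*Proof.* The $(H,H')$-copy of a non-faulty agent is exact whenever $H=F$ or $H'=F$, because its paths then avoid $F$.

In Agree, a new value of a non-faulty agent lies in the hull of its exact $(H,F)$-copy. So the hull of the non-faulty values never grows. When $H=F$, all non-faulty agents see the same intervals. These intersect pairwise by Lemma 2, so they have a common point. All non-faulty agents adopt the same point, and they keep it from then on.

In (4), the term $H=F$ shows that $v_u$ is at least the minimum over clean sets. Taking $H'=F$ for each $H$ shows that $v_u$ is at most the maximum. Agree preserves both bounds. ∎

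**Proposition 1.** *In every execution, the non-faulty agents make the same decision after finitely many rounds, and Test is called at most $J$ times.*

*Proof.* By Lemma 3, the non-faulty agents obtain the same result from every routine. They therefore hold the same cells and the same sets $\mathcal P_k$.

If $\mathcal P_k\neq\emptyset$, level $k$ uses at most $3+\log_2(|\mathcal P_{k-1}|/|\mathcal P_k|)$ tests. If $\mathcal P_k=\emptyset$, which happens at most once, it uses at most $3+\log_2M_1$. The logarithms of the ratios telescope, and the locate phase adds one test. ∎

### 5.2 Accuracy

Let each agent make all its random draws at the start. These are its role, its noise $\nu_i$, its flip, and one uniform variable for each level and child index, which it compares with the probability in (6).

Let $\mathcal A$ be the event that every clean set $S$ satisfies the following conditions.

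* **(A1)** The median of the locator reports of $S$ lies between the smallest and the largest of the integers $\lfloor\theta_i/\delta\rfloor$, $i\in S$.
* **(A2)** For all $j\le J$ and $t\in\mathbb R$, the statistic (5) differs by less than $\gamma/2$ from the fraction of $i\in S$ with $\theta_i<t$.
* **(A3)** Suppose that a cell $I$ of level $k\ge1$ contains more than $(1-\gamma)|S|$ states of $S$. If reports are generated with $I_0,\dots,I_{k-1}$ equal to the ancestors of $I$, then $I$ is the unique child that maximizes $Z_S$.

This event depends only on the states and draws of the non-faulty agents. The adversary cannot influence it.

**Lemma 4.** *There is $c=c(\varepsilon,\gamma,p)>0$ such that $(f+1)\ln n\le c\sqrt\sigma$ implies $\mathbb P(\mathcal A)\ge1-p$.*

*Proof.* Take $c\le1$, and note that a small $c$ forces $\sigma$ to be large. Implicit constants depend only on $\varepsilon$ and $\gamma$. We have $h=\Theta(\sigma^{-1/4})$, $\kappa=\Theta(\sigma^{-1/2})$ and $K,J=O(\sqrt\sigma)$. Fix a clean set $S$ of size $s\ge\sigma$.

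*Condition (A1).* Assign $+1$ to each locator in $S$ whose report is at most $\max_{i\in S}\lfloor\theta_i/\delta\rfloor$, assign $-1$ to the other locators, and assign $0$ to the remaining agents. These variables are independent and have mean at least $(\gamma/2)\tanh(\varepsilon/2)$. By Hoeffding's inequality, their sum is positive except with probability $e^{-\Omega(\sigma)}$. This bounds the median from above. The lower bound is symmetric.

*Condition (A2).* For fixed $j$ and $t$, the statistic (5) is an average of $s$ independent variables with means $\mathbf 1\{\theta_i<t\}$. Each has absolute value $O(J)$ and second moment $O(J)$. By Bernstein's inequality, the failure probability is at most $2e^{-\Omega(s/J)}\le2e^{-\Omega(\sqrt\sigma)}$. As $t$ varies, the vector of bits $\mathbf 1\{\theta_i<t\}$ takes at most $n+1$ values.

*Condition (A3).* Each level $k$ has at most one such cell $I$. If $M_k=1$ there is nothing to prove, so assume $M_k\ge2$, which gives $\pi_k>8\gamma$. With the ancestors fixed, the reports of different agents are independent. Whether an agent is active at level $k$ is independent of its draws for that level.

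If $\theta_i\in I$, the counter of agent $i$ follows the walk of Section 2.1. The agent is thus an active walker with probability $(1-\gamma)\pi_k$, and it then contributes mean $\kappa$ to $Z_S(I)$. Every other agent contributes mean at least $-\kappa$. Hence
$$\mathbb EZ_S(I)\ge\kappa s\big((1-\gamma)^2\pi_k-\gamma\big)\ge\kappa s(\pi_k-3\gamma).$$
Hoeffding's inequality gives
$$\mathbb P\{Z_S(I)\le\kappa s(\pi_k-4\gamma)\}\le e^{-\gamma^2\kappa^2s/(2h^2)}\le e^{-\Omega(\sqrt\sigma)}.$$

Let $I'$ be another child. If $\theta_i\notin I'$, then $\mathbb E\,e^{h\xi_i(I')}=1$. If $\theta_i\in I'$, then
$$\mathbb E\,e^{h\xi_i(I')}=1+2\kappa\,\frac{\sinh h}{h}\le e^{3\kappa}.$$
Fewer than $\gamma s$ states of $S$ lie in $I'$, so $\mathbb E\,e^{Z_S(I')}\le e^{3\gamma\kappa s}$. By Markov's inequality,
$$\mathbb P\{Z_S(I')\ge\kappa s(\pi_k-4\gamma)\}\le e^{-\kappa\sigma(\pi_k-7\gamma)}.$$
There are $M_k-1<e^{\kappa\sigma(\pi_k-8\gamma)}$ such children, so these probabilities sum to at most $e^{-\gamma\kappa\sigma}=e^{-\Omega(\sqrt\sigma)}$.

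A union bound over clean sets, tests, thresholds and levels gives
$$1-\mathbb P(\mathcal A)\le O(\sqrt\sigma)\,(n+1)^{f+1}e^{-\Omega(\sqrt\sigma)}.$$
Since $(n+1)^{f+1}\le e^{2c\sqrt\sigma}$, this is at most $p$ for small $c$. ∎

**Proposition 2.** *Given $\varepsilon,p,\alpha$, there are $\gamma,c>0$ such that DP-IR is $(p,\ \delta e^{-(C(\varepsilon)-\alpha)\sigma})$-valid on every $f$-feasible digraph with $(f+1)\ln n\le c\sqrt\sigma$.*

*Proof.* Assume $\mathcal A$. By Lemma 3 and (A2), every test has the following meaning:

* if Test$(t)$ returns *left*, then $\theta_{\min}<t$;
* if it returns *right*, then some clean set $S$ has fewer than $\gamma|S|$ states below $t$.

By Lemma 3 and (A1), we have $a\delta\le\theta_{\max}$ and $\theta_{\min}<(a+1)\delta$. If the first test returns *left*, the decision $a\delta$ lies in $[\theta_{\min},\theta_{\max}]$.

Otherwise write $I_k=[l_k,u_k)$. We claim that
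$$\theta_{\min}<u_k,\quad\text{and some clean set }S\text{ has fewer than }\gamma|S|\text{ states below }l_k.\tag{7}$$
This holds for $k=0$. It is preserved because $l_k$ either equals $l_{k-1}$ or was tested with answer *right*, while $u_k$ either equals $u_{k-1}$ or was tested with answer *left*.

Suppose that the algorithm stops at level $k$, with decision $u_k$. If $u_k\le\theta_{\max}$, the error is zero by (7).

If $u_k>\theta_{\max}$, the set $S=S_{F,H}$ in (7) has more than $(1-\gamma)|S|$ states in $I_k$, and hence in each of $I_1,\dots,I_k$. All non-faulty agents have exact $(F,H)$-copies. By (A3) and Lemma 3, the pair $(F,H)$ predicted each of these cells. Thus $\mathcal P_k\ne\emptyset$, which forces $k=K$. Since $I_K$ contains a non-faulty state, the error is at most its length $\delta/\prod_{k\le K}M_k$.

By Lemma 1 and the choice of $K$,
$$\frac1\sigma\sum_{k=1}^K\ln M_k\ \ge\ \kappa\sum_{k=1}^K\pi_k-8\gamma\kappa K\ \ge\ (1-\sqrt\gamma)\,C(\varepsilon-h)-8\varepsilon\sqrt\gamma-8\gamma\kappa .$$
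Choose $\gamma$ with $(1-\sqrt\gamma)C(\varepsilon)-8\varepsilon\sqrt\gamma>C(\varepsilon)-\alpha$. As $\sigma\to\infty$, both $h$ and $\kappa$ tend to $0$. For small $c$, the right-hand side is therefore at least $C(\varepsilon)-\alpha$, and Lemma 4 applies. ∎

### 5.3 Differential privacy

**Proposition 3.** *DP-IR is $\varepsilon$-differentially private with adjacency bound $\delta$.*

*Proof.* Fix an observing adversary, a non-faulty agent $i$ and a transcript. The transcript determines the role of $i$, its cells, its thresholds and its counter. Write the likelihood of the transcript as a product of conditional likelihoods of messages. Only the factors belonging to the reports of $i$ depend on $\theta_i$.

For a locator, a change of at most $\delta$ moves $\lfloor\theta_i/\delta\rfloor$ by at most $1$, so the likelihood changes by a factor of at most $e^\varepsilon$. The same bound holds for the single bit of a tester.

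Consider a walker, and let $k$ be the last level at which it reports. If there is none, there is nothing to prove. Compare the probability of its report at level $l$ with that for a state outside $I_{l-1}$. By (6), the ratio is $e^{h\xi_i(I)}$ if the state lies in the child $I$, and $1$ if it lies in no child.

The likelihood of a state $z$ is therefore proportional to $e^{hw(z)}$, where $w(z)=0$ for $z\notin I_0$. For $z\in I_0$, let $l\le k$ be the largest index with $z\in I_{l-1}$. The earlier levels contribute $W_{i,l-1}$, level $l$ contributes one sign, and the later levels contribute nothing. Hence
$$w(z)=W_{i,l-1}\pm1 .$$
The walker was active at level $k$, so $W_{i,0}=0,\dots,W_{i,k-1}$ have range at most $m-2$. All values of $w$ thus lie in an interval of length $m$. Every likelihood ratio is at most $e^{hm}=e^\varepsilon$. ∎

**Remark 2.** A walker may send of the order of $m^2$ reports, each with a privacy cost of order $\varepsilon/m$. The sum of these costs diverges as $m\to\infty$, so Proposition 3 does not follow from composition. The algorithm is non-compositional in the sense of Joseph et al. (2019).

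### 5.4 Optimality

We now consider arbitrary algorithms and digraphs. The first step bounds the number of common values that $\sigma$ private agents can communicate.

**Lemma 5.** *Let $\sigma$ agents with states in a finite set $\mathcal Z$ exchange messages with one another and with an environment. Assume that the behavior of the environment, given the past messages, does not depend on their states. Assume also that changing one state changes the law of the record of messages by a factor of at most $e^\varepsilon$.*

*Let $P_w$ be this law when all states equal $w$. If there are disjoint events $D_w$ with $P_w(D_w)\ge\beta>0$ for all $w\in\mathcal Z$, then*
$$\ln|\mathcal Z|\le C(\varepsilon)\sigma+(e^\varepsilon-1)\sqrt{2\sigma/\beta}+\ln(4/\beta).$$

*Proof.* List the messages one at a time, and first consider a finite horizon. When agent $i$ speaks, let $g(y|z)$ be the density of its message, given the past and the state $z$. Densities are taken with respect to the average of these conditional laws over $z\in\mathcal Z$. Let $L_i(z)$ be the product of these densities over the messages that $i$ has sent so far.

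With respect to a fixed measure, the record has density $\prod_iL_i(\theta_i)$. Privacy therefore gives, $P_w$-almost surely,
$$0<L_i(z)\le e^\varepsilon L_i(z')\qquad\text{for all }z,z'\in\mathcal Z.$$
It also gives $L_i(z)g(y|z)\le e^\varepsilon L_i(z')g(y|z')$ for almost every next message $y$ of agent $i$. Define
$$\rho_i^+=\frac{\max_zL_i(z)}{L_i(w)},\qquad\rho_i^-=\frac{\min_zL_i(z)}{L_i(w)}.$$
Both start at $1$, and
$$\rho_i^-\le1\le\rho_i^+\le e^\varepsilon\rho_i^- .\tag{8}$$

*Two reference laws.* Let $Q^+$ and $Q^-$ be the laws of the record when the environment is unchanged and every agent draws its messages from the respective densities
$$q^+(y)\propto\max_zL_i(z)g(y|z),\qquad q^-(y)\propto\min_zL_i(z)g(y|z).$$
If a normalizing constant vanishes, which has $P_w$-probability zero, any fixed rule may be used. Neither law depends on $w$. The density $q^+$ is a sequential form of the normalized maximum likelihood of Shtarkov (1987).

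*One message.* Fix a sign, and consider one message $y$ of agent $i$. Let $\rho$ and $\rho'$ be the values of $\rho_i^\pm$ before and after it, and let $\bar\rho=\mathbb E_w[\rho'\mid\text{past}]$. The normalizing constant of $q^\pm$ equals $\bar\rho L_i(w)$, so
$$\frac{g(y|w)}{q^\pm(y)}=\frac{\bar\rho}{\rho'}.\tag{9}$$

The integral of a maximum is at least the maximum of the integrals, and the reverse holds for a minimum. Thus $\bar\rho\ge\rho\ge1$ for the sign $+$, and $\bar\rho\le\rho\le1$ for the sign $-$. In both cases $\varphi(\bar\rho)\ge\varphi(\rho)$ and $|\bar\rho-1|\ge|\rho-1|$. Consequently,
$$\ln\frac{\bar\rho}{\rho'}=\varphi(\rho')-\varphi(\bar\rho)-(\rho'-\bar\rho)\ \le\ \varphi(\rho')-\varphi(\rho)-(\rho'-\bar\rho),$$
$$\mathbb E_w(\rho'-\bar\rho)^2\le\mathbb E_w(\rho'-1)^2-\mathbb E_w(\rho-1)^2 .$$

*All messages.* Let $R^\pm$ be the sum of the martingale differences $\rho'-\bar\rho$ over all messages of all agents. Both inequalities telescope for each agent. By (8) and the orthogonality of martingale differences,
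$$\ln\frac{dP_w}{dQ^\pm}\le\sum_i\varphi(\rho_i^\pm)-R^\pm,\qquad\mathbb E_w(R^\pm)^2\le\sigma(e^\varepsilon-1)^2.\tag{10}$$

Put $\lambda^\pm=C(\varepsilon)/\varphi(e^{\pm\varepsilon})$, so that $\lambda^++\lambda^-=1$ by (1). The function $x\mapsto\varphi(e^x)$ is convex and vanishes at $0$. Hence (8) gives
$$\lambda^+\varphi(\rho_i^+)+\lambda^-\varphi(\rho_i^-)\le C(\varepsilon)\,\frac{\ln\rho_i^+-\ln\rho_i^-}{\varepsilon}\le C(\varepsilon).$$
Averaging the two versions of (10) with these weights, we obtain
$$\min_\pm\ \ln\frac{dP_w}{dQ^\pm}\le C(\varepsilon)\sigma-(\lambda^+R^++\lambda^-R^-).$$

*Counting.* Let $t=(e^\varepsilon-1)\sqrt{2\sigma/\beta}$. By Chebyshev's inequality, the right-hand side exceeds $C(\varepsilon)\sigma+t$ with probability at most $\beta/2$. Every finite-horizon event $D$ therefore satisfies
$$P_w(D)\le\beta/2+e^{C(\varepsilon)\sigma+t}\big(Q^+(D)+Q^-(D)\big).$$
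The laws $Q^\pm$ are defined sequentially, so they extend to the infinite horizon. The inequality then extends to all events by the monotone class theorem. Taking $D=D_w$ and summing over $w$ gives $|\mathcal Z|\beta/2\le2e^{C(\varepsilon)\sigma+t}$. ∎

The second step shows that the rest of the network cannot help a set with few in-neighbors. It uses the covering technique of Fischer et al. (1986).

**Proposition 4.** *On any digraph, every algorithm that is $(p,r)$-valid with $p<1/2$, and $\varepsilon$-differentially private with adjacency bound $\delta$, satisfies (3) with $r$ in place of $r^*$.*

*Proof.* It suffices to treat $r>0$. Take a set $S$ attaining (2), and partition $\partial S$ into $F_0,F_1\in\mathcal H$.

Build an auxiliary system with one copy of $S$ and two copies of $\mathcal V\setminus S$. All states equal $0$ in copy 0, and all equal $\delta$ in copy 1. An agent in either copy listens to its in-neighbors in $S$ and in its own copy. An agent in $S$ listens to its in-neighbors in $S$, to copy 0 of those in $F_0$, and to copy 1 of those in $F_1$. Every agent runs the algorithm.

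The set $S$ together with copy 0 is an execution on $\mathcal G$ with faulty set $F_1$. The faulty agents send their copy-0 messages outside $S$ and their copy-1 messages into $S$. This adversary is observing, since it can simulate these messages from the past traffic. Symmetrically, $S$ together with copy 1 is an execution with faulty set $F_0$.

Give every agent in $S$ the state $w\in[0,\delta]$, and fix $u\in S$. The first execution has $\theta_{\max}=w$, and the second has $\theta_{\min}=w$. The decision of $u$ is the same in both. It therefore lies within $r$ of $w$ with probability at least $1-2p$.

Let $\mathcal Z=\{0,3r,6r,\dots\}\cap[0,\delta]$, so that $|\mathcal Z|\ge\delta/(3r)$. Consider the record of the messages sent and received by $S$, with the two copies as the environment. This record is part of the transcript of the first execution, and any two points of $\mathcal Z$ differ by at most $\delta$. So the privacy hypothesis of Lemma 5 holds.

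Let $D_w$ be the event that $u$ decides within $r$ of $w$. These events are disjoint, and Lemma 5 with $\beta=1-2p$ gives the claim. ∎

The same argument shows what two familiar design choices cost.

**Corollary 1.** *Consider an algorithm as in Proposition 4.*

*(i) Suppose that $\varepsilon^2\sigma\ge1$ and that, for every $s\in(0,1]$, the algorithm is $s\varepsilon$-differentially private with adjacency bound $s\delta$. Then $r\ge c_p\,\delta/(\varepsilon\sqrt\sigma)$, where $c_p>0$ depends only on $p$.*

*(ii) Suppose that, in every execution, each agent sends at most one message whose conditional law depends on its state. Then $r$ satisfies (3) with $C(\varepsilon)$ replaced by*
$$C_1(\varepsilon)=\varphi\Big(\frac{\varepsilon}{1-e^{-\varepsilon}}\Big)<C(\varepsilon).$$

*Proof.* (i) Apply Proposition 4 with $s\varepsilon$ and $s\delta$, where $s\varepsilon=\sigma^{-1/2}$. Then $C(s\varepsilon)\sigma\le1/2$ and $(e^{s\varepsilon}-1)\sqrt\sigma\le2$. So $\ln(s\delta/r)$ is bounded above in terms of $p$.

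(ii) In Lemma 5, use only $Q^-$. The ratio $X$ in (9) equals $1$ except at the state-dependent messages, of which there are at most $\sigma$. At such a message, $X$ lies in $[\bar\rho,e^\varepsilon\bar\rho]$ and has mean $1$ under $q^-$. Put $\psi=\varepsilon/(1-e^{-\varepsilon})$. Bounding $x\ln x$ by its chord on this interval gives
$$\mathbb E_w[\ln X\mid\text{past}]=\mathbb E_{q^-}[X\ln X]\le\ln\bar\rho+\psi(1-\bar\rho)\le\varphi(\psi).$$
The conditional variance of $\ln X$ is at most $\varepsilon^2\le(e^\varepsilon-1)^2$. The counting step and the proof of Proposition 4 now apply unchanged.

For the strict inequality, put $\psi'=\varepsilon/(e^\varepsilon-1)$. Then $\psi>1$ and $\psi\psi'=\varepsilon^2/(4\sinh^2(\varepsilon/2))<1$. Hence
$$C(\varepsilon)-C_1(\varepsilon)=\ln\psi-\psi'(\psi-1)>(\psi-1)(1/\psi-\psi')>0.\qquad∎$$

**Remark 3.** Part (i) applies to DP-MSR when all in-degrees exceed $2f$. For fixed messages, shifting an initial state by $\Delta$ shifts that agent's state at step $k$ by at most $2^{-k}|\Delta|$, whatever the faulty agents send. The Laplace noise then gives a privacy level proportional to $|\Delta|$. DP-IR escapes this bound because it meets Definition 3 at the prescribed scale $\delta$, without promising smaller losses at smaller scales.

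The constant $C_1(\varepsilon)\sim\varepsilon^2/8$ in part (ii) is the single-message information bound of Wang et al. (2016).

## 6 Examples

Take a circulant digraph with $n>3f$ in which each agent sends to at least the next $2f+1$ agents. Fiore and Russo simulate a graph of this type. It remains strongly connected after any $2f$ nodes are removed, so it is $f$-feasible and $\sigma=n-2f$. For fixed $f$, Theorem 1 gives
$$r^*=\delta e^{-(C(\varepsilon)+o(1))n},$$
even when the degree is bounded. At $\varepsilon=1$ the exponent per agent is $C(1)\approx0.243$, compared with $C_1(1)\approx0.123$.

Now take a complete digraph on $4f+1$ agents, and add any number of followers who listen to all of them and have no out-neighbors. This graph is $(2f+1)$-robust. Any $2f+1$ agents of the clique have only $2f$ in-neighbors, so $\sigma\le2f+1$. For fixed $f$, the bound (3) keeps the error of every algorithm away from zero as $n\to\infty$. Thus $(2f+1)$-robustness guarantees that consensus is possible, but does not determine how accurate private consensus can be.

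## 7 Conclusions

On feasible digraphs with $(f+1)\ln n=o(\sqrt\sigma)$, the optimal error exponent of private resilient consensus is the product of a graph parameter $\sigma$ and a privacy constant $C(\varepsilon)$. Attaining it requires agents to report on their states repeatedly.

Three questions remain open: (i) the exponent when the condition on $f$ and $n$ fails, where we prove only the bound (3); (ii) whether short messages and local knowledge of the graph suffice; and (iii) the exponent in asynchronous systems.
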